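Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Energy distance dominates matching cost in fixed dimension: a uniform error bound for a diff-convex clustering objective

We consider the diff-convex MO clustering objective with as many prototypes as data points and with unit repulsion weight. Its excess over the minimum is the unnormalised energy distance between two $n$-point sets in $\mathbb R^m$. We prove that this excess is at least a constant times the cost of an optimal matching between the sets. The constant depends on $m$ alone, and no separation or diameter bound is assumed. It is obtained by compactness, and is not explicit. As a consequence, the associated reformulation of the Euclidean travelling salesperson problem is exact for a penalty parameter that depends only on the dimension. Moreover, in fixed dimension, the least squared $L^2$ half-space discrepancy of a balanced colouring of any $2n$ points is comparable to the length of their shortest perfect matching.

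**Keywords:** diff-convex, error bound, exact penalty, energy distance, matching, discrepancy

**AMS Subject Classification:** 90C26, 49Q22, 49Q20, 11K38

## 1. Introduction

Consider, for data $\bar a=(a_1,\dots,a_n)\in\mathbb R^{nm}$ and variables $\bar y=(y_1,\dots,y_n)\in\mathbb R^{nm}$, the diff-convex function

$$f_\nu(\bar y):=\sum_{i=1}^n\sum_{k=1}^n\|y_i-a_k\|-\nu(\bar y),\qquad \nu(\bar y):=\sum_{i<j}\|y_i-y_j\|. \tag{1}$$

This is the MO clustering objective of Valkonen and Kärkkäinen [25] with $n$ prototypes and unit weight. Its minimum is $\nu(\bar a)$, and its minimisers are the permutations of $\bar a$; see [18, 22]. Adding a small multiple of the length of the closed path through $\bar y$ gives one of their reformulations of the Euclidean travelling salesperson problem (TSP) [24]. These problems are among the main intended applications of Valkonen's interior point methods for diff-convex functions on symmetric cones [23].

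What such a method can say about the discrete problem depends on a property of the objective. A nearly optimal value should force $\bar y$ to be near a permutation of $\bar a$, by a margin that survives as $n$ grows and the data clusters. We prove that it does:

$$\min_\pi\sum_{i=1}^n\|y_i-a_{\pi(i)}\|\le C_m\bigl(f_\nu(\bar y)-\min f_\nu\bigr)\qquad\text{for all } n,\ \bar a,\ \bar y. \tag{2}$$

Thus the minima of (1) are weakly sharp [7], with a modulus depending only on the dimension. The left side of (2) is the Kantorovich norm $W(\rho)$ of the measure $\rho=\sum_i\delta_{y_i}-\sum_k\delta_{a_k}$. The bracket on the right is its energy $E(\rho)$.

The closest earlier results known to us are those of Alexander [2] and Ball [5]. They give $E(\rho)\ge c_mn\delta$ when all the points are at least $\delta$ apart, which is a special case of (2). For differences of probability measures on a fixed ball, Hertrich et al. [14] prove the Hölder estimate $W\le CE^{1/(2m+2)}$. Comparisons in the opposite direction are studied in [11]. Bounds on the matching cost through one-dimensional projections [8] lose a power of $n$, and bounds through random subdivisions [9] lose the number of scales. A relative of (2) is the bound on minimal connections by the $H^{1/2}$ energy of a circle-valued map [6], which concerns a different, non-linear quantity.

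We deduce (2) from the inequality $W(\rho)^2\le C_mL\,E(\rho)$. Here $\rho$ has real weights and is balanced on each component of a forest of length $L$. The difficulty is that the forest is disconnected. Many short components can screen the ends of a longer one, so that the longer one produces almost no energy, and this can recur on arbitrarily many scales.

We therefore pass to a minimiser of a penalised transport problem, in which such arrangements are wasteful, and study its regularity. Proving an inequality through the regularity of near-minimisers is a strategy used, for example, by Young [26]. We also borrow flattening along small sets [1], the merging of balls [20], and the derivation of Lipschitz graphs from density bounds [3].

Section 2 fixes notation and lists the standard results used. Section 3 introduces the penalised problem, and Section 4 contains its local analysis. In Section 5 an induction over scales gives the main theorems. Section 6 presents applications and limitations.

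## 2. Preliminaries

### 2.1. *Sets and measures*

We take $m\ge2$; the theorems for $m=1$ follow by embedding. The letter $C$ denotes constants depending only on $m$, unless further arguments are displayed. We write $B(x,t)$ for the open ball, and set $B_t:=B(0,t)$ and $Q_t:=(-t,t)^m$. The coordinates of $x$ are $x^1,\dots,x^m$. Length is denoted by $\mathcal H^1$. For a measure $\eta$, we write $|\eta|$ for its variation, $\eta\llcorner A$ for its restriction to $A$, and $p_\#\eta$ for its image under a map $p$.

A *charge* is a compactly supported finite signed measure of total mass zero. For a charge $\rho$, set

$$W(\rho):=\sup\{\langle\rho,u\rangle\mid \operatorname{Lip}u\le1\},\qquad E(\rho):=-\frac12\iint\|x-x'\|\,d\rho(x)\,d\rho(x').$$

The supremum is attained by a compactly supported $u$. When we restrict it to functions vanishing outside a ball $B$, we write $W(\rho;B)$. For positive constants $c_m,c_m'$ we have [2, 22]

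$$E(\rho)=c_m\int\frac{|\hat\rho(\xi)|^2}{\|\xi\|^{m+1}}\,d\xi=c_m'\int_{S^{m-1}}\int_{\mathbb R}\rho(\{x\mid\langle e,x\rangle>s\})^2\,ds\,de. \tag{3}$$

For a compactly supported signed measure $\eta$, put $\eta^0:=\eta-\eta(\mathbb R^m)\delta_0$. Then $W(\eta^0)=\sup_{u\in\mathcal U}\langle\eta,u\rangle$, where $\mathcal U$ consists of the $1$-Lipschitz functions with $u(0)=0$. The mollification $u_\epsilon$ of a $1$-Lipschitz function $u$ is $1$-Lipschitz, and satisfies $|u-u_\epsilon|\le\epsilon$.

### 2.2. *Flows and networks*

A *flow* is a compactly supported finite $\mathbb R^m$-valued measure $T$ such that $\partial T:=-\operatorname{div}T$ is a finite measure. In other words, it is a normal $1$-current. A *network* is a bounded, countably $1$-rectifiable Borel set of finite length. It need not be connected. We use the following standard facts.

(F1) For every charge, $W(\rho)=\min\{|T|(\mathbb R^m)\mid\partial T=\rho\}$ [21, Chapter 4].

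(F2) Let $u$ be Lipschitz. For almost every $t$, the restriction $T\llcorner\{u<t\}$ is a flow, and the *slice*
$$\beta_t:=\partial(T\llcorner\{u<t\})-(\partial T)\llcorner\{u<t\}$$
is concentrated on $\{u=t\}$. For Borel sets $A$, we have $\int|\beta_t|(A)\,dt\le\operatorname{Lip}(u)\,|T|(A)$. See [13, Sections 4.2–4.3] or [4, Section 5].

(F3) If $\Sigma$ is a network with unit tangent $\tau$, then $T\llcorner\Sigma=\theta\tau\,\mathcal H^1\llcorner\Sigma$ for a real function $\theta$, the *flux*. For almost every $t$, the slice by $u(x)=x^1$ has the atoms $\pm\theta(x)$ at the points of $\Sigma\cap\{x^1=t\}$. For Lipschitz $u$, the area formula gives $\int\#(\Sigma\cap\{u=t\})\,dt=\int_\Sigma|\partial_\tau u|\,d\mathcal H^1$ [13].

(F4) Let $\sigma$ be a Radon measure for which $\Theta(x):=\lim_{t\searrow0}\sigma(B(x,t))/(2t)$ exists and is finite everywhere. Then $\sigma\llcorner\{\Theta>0\}$ is $1$-rectifiable. At $\sigma$-almost every $x$ with $\Theta(x)>0$, the measures $t^{-1}\sigma(x+t\,\cdot)$ converge weakly as $t\searrow0$ to $\Theta(x)$ times the length measure of a line through the origin [19], [16, Chapters 16–17].

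In (F2) we have $\beta_t(\mathbb R^m)=\partial T(\{u\ge t\})$, and so $\langle\partial T,u\rangle=\int\beta_t(\mathbb R^m)\,dt$. Consequently, for Borel sets $Z$,

$$|\langle\partial T,u\rangle|\le\operatorname{Lip}(u)\,|T|(\mathbb R^m\setminus Z)\quad\text{if } u(Z)\text{ is Lebesgue-null.} \tag{4}$$

### 2.3. *Wavelets*

Fix an orthonormal basis $\{\ell_I^{-m/2}\phi_I\}$ of $L^2(\mathbb R^m)$ consisting of compactly supported $C^{m+1}$ wavelets with vanishing moments up to order $m+1$ [12]. We also allow its images under similarities. The function $\phi_I$ is supported in a ball $B(x_I,C\ell_I)$, and its derivatives of order $k\le2$ are bounded by $C\ell_I^{-k}$. The scales $\ell_I$ form a geometric progression of ratio two. On each scale the balls have bounded overlap.

Set
$$c_I:=\langle\rho,\phi_I\rangle,\qquad\mu_I:=\ell_I^{-m}\phi_I\,dx,\qquad\mathcal E(\rho):=\sum_I\ell_Ic_I^2.$$
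Then $\rho=\sum_Ic_I\mu_I$ in the sense of distributions, and $W(\mu_I)\le C\ell_I$. By (3) and the wavelet characterisation of the homogeneous Sobolev space of order $-(m+1)/2$ [17],

$$C^{-1}E(\rho)\le\mathcal E(\rho)\le CE(\rho). \tag{5}$$

## 3. A penalised transport problem

### 3.1. *The cost of a flow*

To a flow $T$ and a network $\Sigma$ we associate the measures

$$\alpha:=\mathcal H^1\llcorner\Sigma,\qquad\omega:=|T|\llcorner(\mathbb R^m\setminus\Sigma),\qquad\sigma:=\alpha+\omega.$$

The *cost* of the pair is $\sigma(\mathbb R^m)$. The network is thus paid for by its length, whatever it carries, and transport elsewhere is paid for by its mass. Let $\Phi(\rho)$ be the infimum of the cost subject to $\partial T=\rho$. Put $h(q):=\min\{|q|,1\}$.

**Lemma 3.1:** *The function $\Phi$ is subadditive, and*
$$\Phi(\rho)\le W(\rho),\qquad|\Phi(\rho)-\Phi(\rho')|\le W(\rho-\rho'),\qquad\Phi\bigl(q(\delta_x-\delta_{x'})\bigr)\le h(q)\|x-x'\|.$$
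*The infimum defining $\Phi(\rho)$ is attained.*

**Proof:** For subadditivity, add the flows and unite the networks. The inequalities follow by using the empty network or a segment, together with (F1).

For attainment we use Brancolini and Wirth [10, Theorem 2.10 and Proposition 2.32] with the transportation cost $h$. A flow splits as $\theta\tau\mathcal H^1\llcorner S+T^\perp$, where $S$ is countably rectifiable and $T^\perp$ vanishes on such sets. The functional $\int_Sh(\theta)\,d\mathcal H^1+|T^\perp|(\mathbb R^m)$ attains its minimum among flows with boundary $\rho$. For fixed $T$, this functional is the least cost over all networks, attained at $\Sigma=\{x\in S\mid|\theta(x)|>1\}$. □

Let $P_t$ denote either $B_t$ or $Q_t$, and let $\beta_t$ be the slice of $T$ on $\partial P_t$. Define $N_t$ as the counting measure on $\Sigma\cap\partial P_t$ plus $|\beta_t|\llcorner(\mathbb R^m\setminus\Sigma)$. By (F2) and (F3),

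$$\int N_t(A)\,dt\le\sigma(A)\quad\text{for Borel sets }A. \tag{6}$$

Let $p$ be a bounded Borel map. Move the atoms of $\beta_t$ on $\Sigma$ to their images along new network segments, and move the rest of $\beta_t$ without a network. This gives

$$\Phi(\beta_t^0)\le\int\|x-p(x)\|\,dN_t(x)+\Phi\bigl((p_\#\beta_t)^0\bigr). \tag{7}$$

### 3.2. *Extremal triples*

For $\kappa\ge1$, let
$$J_\kappa(\rho):=\Phi(\rho)+\kappa\,\mathcal E(\rho)-\kappa^{-1}W(\rho).$$
Our aim is to show that $J_\kappa\ge0$ for large $\kappa$. On the span of finitely many $\mu_I$, this function is continuous and coercive, so it has a minimiser.

**Definition 3.2:** A triple $(\rho,T,\Sigma)$ is *$\kappa$-extremal* if $\rho$ minimises $J_\kappa$ on the span of finitely many $\mu_I$, and $(T,\Sigma)$ attains $\Phi(\rho)$.

A similarity multiplies all three terms of $J_\kappa$ by its ratio, when the basis is transformed along with $\rho$. It therefore preserves extremality.

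**Lemma 3.3:** *Let $(\rho,T,\Sigma)$ be $\kappa$-extremal, and let $\rho':=\sum_Ip_Ic_I\mu_I$ with $p_I\in[0,1]$. Then*

$$\Phi(\rho)+\kappa\sum_Ip_I\ell_Ic_I^2\le\Phi(\rho-\rho')+\kappa^{-1}W(\rho'). \tag{8}$$

*In particular, $\kappa\sum_Ip_I\ell_Ic_I^2\le2W(\rho')$, and $|c_I|\le C/\kappa$ for every $I$.*

**Proof:** Use $J_\kappa(\rho)\le J_\kappa(\rho-\rho')$ and $1-(1-p_I)^2\ge p_I$. Lemma 3.1 gives the second claim. The last follows by taking $\rho'=c_I\mu_I$. □

### 3.3. *Regular scales*

**Definition 3.4:** A scale $r$ is *$K$-regular* for $\rho$ if $W(\rho;B(x,t))\le Kt$ for all $x$ and all $t\le r$.

Regularity lets us estimate the contribution of a network by its length, without any knowledge of its flux.

**Lemma 3.5:** *Let $\rho=\partial T$, and let $Z$ be a network of length $L$. Suppose that the scale $6L$ is $K$-regular. Then every compactly supported $1$-Lipschitz function $u$ satisfies*
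$$|\langle\rho,u\rangle|\le2|T|(\{u\ne0\}\setminus Z)+18KL.$$

**Proof:** Let $\Omega$ be the bounded set of points $x$ such that $\mathcal H^1(Z\cap\bar B(x,t_x))>t_x/2$ for some $t_x>0$. Let $d_Z(x,x')$ be the infimum of $\mathcal H^1(\gamma\setminus Z)$ over rectifiable arcs $\gamma$ from $x$ to $x'$. This is a pseudometric bounded by $\|x-x'\|$.

An arc of length $t$ starting at $x\notin\Omega$ lies in $\bar B(x,t)$, so at most half of it lies in $Z$. Hence $d_Z(x,x')\ge\|x-x'\|/2$ for such $x$. It follows that $u$ is $2$-Lipschitz with respect to $d_Z$ on $A:=(\mathbb R^m\setminus\Omega)\cup\{u=0\}$. The function
$$u_1(x):=\inf_{x'\in A}\bigl(u(x')+2d_Z(x,x')\bigr)$$
therefore agrees with $u$ on $A$, and is $2$-Lipschitz with respect to $d_Z$.

Along any $C^1$ arc, the derivative of $u_1$ vanishes at the density points of $Z$. Thus $u_1(Z)$ is null. Applying (4) to the set $Z\cup\{u=0\}$, we get
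$$|\langle\rho,u_1\rangle|\le2|T|(\{u\ne0\}\setminus Z).$$

The remainder $u_2:=u-u_1$ is $3$-Lipschitz and vanishes outside $\Omega$. For $\epsilon>0$, the function $v:=\operatorname{sign}(u_2)(|u_2|-\epsilon)_+$ has compact support in $\Omega$. By the Vitali lemma, there are finitely many disjoint balls $\bar B(x,t_x)$ whose threefold enlargements cover this support. The enlargements have total radius at most $6L$.

Whenever two covering balls meet, replace them by one ball that contains both and whose radius is the sum of theirs. We end with disjoint closed balls of total radius at most $6L$. Then $v$ is a sum of $3$-Lipschitz functions, one on each ball, and so $|\langle\rho,v\rangle|\le18KL$. Let $\epsilon\searrow0$. □

## 4. Local analysis

### 4.1. *Sequences of extremal triples*

Throughout this section, $K\ge1$ is fixed.

**Definition 4.1:** A *$K$-sequence* is a sequence of $\kappa_j$-extremal triples $(\rho_j,T_j,\Sigma_j)$ with $\kappa_j\to\infty$, such that the scale $1$ is $K$-regular for every $\rho_j$.

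This property survives passage to a subsequence. It also survives rigid motions and magnifications, which may vary with $j$. A partition of unity shows that $W(\rho_j;B_R)\le C(R)K$. We shall improve this, for large $j$, to a bound on $W(\rho_j;B_2)$ that does not involve $K$.

For $\psi\in C_c^\infty(\mathbb R^m)$ with $0\le\psi\le1$, put $\rho^\psi:=\sum_{\ell_I\le1}\psi(x_I)c_I\mu_I$.

**Lemma 4.2:** *Every $K$-sequence has the following properties.*

(i) *For each such $\psi$, the norms $W(\rho_j^\psi)$ are bounded, and $W\bigl((\psi\rho_j)^0-\rho_j^\psi\bigr)\to0$.*

(ii) *On each ball $B_R$, we can write $\rho_j=\rho_j'+b_j\,dx$, where the $\rho_j'$ are charges with $E(\rho_j')\to0$, and $b_j\to0$ uniformly. In particular, $\langle\rho_j,v\rangle\to0$ uniformly for $v$ in bounded subsets of $C_c^\infty$.*

**Proof:** (i) For $u\in\mathcal U$,
$$\langle\psi\rho_j-\rho_j^\psi,u\rangle=\sum_{\ell_I\le1}c_I\bigl\langle\mu_I,(\psi-\psi(x_I))u\bigr\rangle+\sum_{\ell_I>1}c_I\langle\mu_I,\psi u\rangle.$$
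The second sum is at most $C(\psi)/\kappa_j$ in absolute value, by Lemma 3.3.

In the first sum, only indices with $x_I$ in a fixed ball contribute. On the support of $\phi_I$, the function $(\psi-\psi(x_I))u$ differs from the affine function $u(x_I)\langle\nabla\psi(x_I),x-x_I\rangle$ by at most $C(\psi)\ell_I^2$. Each pairing is therefore at most $C(\psi)\ell_I^2$ in absolute value. The contributing indices of one scale $\ell$ satisfy
$$\sum\ell\,|c_I|\le C(\psi)\min\{K,\ \ell^{1-m}/\kappa_j\}.$$
The first bound follows by testing $\rho_j$ with the $C$-Lipschitz function $\sum\ell\operatorname{sign}(c_I)\phi_I$, and the second from Lemma 3.3. The first sum is thus bounded by $C(\psi)\sum_{\ell\le1}\ell\min\{K,\ell^{1-m}/\kappa_j\}$, which tends to zero. Since $W((\psi\rho_j)^0)\le C(\psi)K$, the norms $W(\rho_j^\psi)$ are bounded.

(ii) Choose $\psi$ with $\psi(x_I)=1$ whenever $\ell_I\le1$ and the support of $\phi_I$ meets $B_R$. Take $\rho_j':=\rho_j^\psi$. By (i) and Lemma 3.3, $\mathcal E(\rho_j')\to0$, and so $E(\rho_j')\to0$ by (5). The terms with $\ell_I>1$ have total density at most $C/\kappa_j$. □

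### 4.2. *Cutting*

Let $O_z:=\{x\mid x^i>z^i\text{ for all }i\}$. The next lemma says that, up to a small error, the flow in a ball or cube is as cheap as any other way of balancing its slice.

**Lemma 4.3:** *Given a $K$-sequence, we can pass to a subsequence, and move its terms by rigid motions tending to the identity, so that the following holds. For almost every $t>0$, and for $P_t=B_t$ as well as $P_t=Q_t$,*

$$\int_{B_R}|\rho_j(P_t\cap O_z)|\,dz\to0\quad\text{for every }R, \tag{9}$$

$$\sigma_j(P_t)\le\Phi(\beta_{j,t}^0)+o(1). \tag{10}$$

We then call the sequence *prepared*, and such $t$ *admissible*. Before the proof we record what (9) implies. Taking all, or all but one, of the coordinates of $z$ below $-t$ gives

$$\rho_j(P_t)\to0,\qquad\int_{-t}^t|\rho_j(P_t\cap\{x^1>s\})|\,ds\to0. \tag{11}$$

Further, a continuous compactly supported function $v$ with bounded mixed derivative satisfies

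$$v(x)=\int\partial_1\cdots\partial_mv(z)\,1_{O_z}(x)\,dz. \tag{12}$$

Hence $\langle\rho_j\llcorner P_t,v\rangle\to0$, uniformly over families of $v$ with uniformly bounded supports and mixed derivatives.

**Proof:** Let $A\subset Q_1$ be convex. Then $\|1_A-1_A(\cdot+x)\|_{L^2}^2\le C\|x\|$. Averaging over $\|x\|\le1/s$ and using Plancherel's theorem, we get $\int_{\|\xi\|>s}|\hat1_A|^2\,d\xi\le C/s$. Plancherel's theorem, polar coordinates and (3) now give, for any charge $\eta$,

$$\int_{SO(m)}\int_{1/R}^R\int_{\mathbb R^m}\eta(x+tUA)^2\,dx\,dt\,dU\le C(R)\,E(\eta). \tag{13}$$

Apply this with $A=P_1\cap O_z$ and the decomposition in Lemma 4.2(ii). As a function of the rigid motion $\Gamma$, the quantity
$$\int_{1/R}^R\int_{B_R}\rho_j\bigl(\Gamma(P_t\cap O_{tz})\bigr)^2\,dz\,dt$$
then tends to zero in $L^1$ near the identity, for each $R$ and both shapes. We can therefore choose $\Gamma_j\to\mathrm{id}$ and $R_j\to\infty$ along which it tends to zero. Move the $j$th term by $\Gamma_j^{-1}$. A subsequence satisfies (9) for almost every $t$.

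We turn to (10), omitting the index $j$ where convenient. Since $\partial(T\llcorner P_t)=(\rho\llcorner P_t)^0+\beta_t^0$, we have
$$\rho-(\rho\llcorner P_t)^0=\partial(T\llcorner P_t^c)+\beta_t^0.$$
It follows that
$$\Phi\bigl(\rho-(\rho\llcorner P_t)^0\bigr)\le\Phi(\rho)-\sigma(P_t)+\Phi(\beta_t^0).$$
Take $\psi$ equal to one on $P_t$. Combining the last inequality with (8) for $\rho'=\rho^\psi$, and with Lemma 4.2(i), we obtain

$$\sigma_j(P_t)-\Phi(\beta_{j,t}^0)\le\sup_{u\in\mathcal U}\langle\rho_j\llcorner P_t^c,\psi u\rangle+o(1). \tag{14}$$

The last term depends on $\psi$, but not otherwise on $t$.

Fix an integer $R$. Multiply $\rho_j$ by a fixed cut-off equal to one on $Q_{R+2}$, and balance the result at a fixed point outside this cube. By (F1), there are flows $T_j'$ with $\partial T_j'=\rho_j$ on $Q_{R+2}$, and with masses bounded by some $M$. Denote their slices by $\beta_{j,t}'$.

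Let $\delta$ be the reciprocal of an integer. For $t\in(k\delta,(k+1)\delta)\subset(0,R)$, use in (14) a function $\psi_k$ equal to one on $P_{(k+1)\delta}$ and supported in $P_{(k+2)\delta}$. Choose $\epsilon\le\delta$ with $\epsilon\operatorname{Lip}\psi_k\le1$ for all these $k$, and split $u=u_\epsilon+v$.

For almost every $t$, the contribution of $u_\epsilon$ to (14) tends to zero uniformly in $u$, by (9), (12) and Lemma 4.2(ii). The contribution of $v$ is
$$\bigl\langle\partial(T_j'\llcorner P_t^c)+\beta_{j,t}',\ \psi_kv\bigr\rangle\le3|T_j'|(P_{(k+2)\delta}\setminus P_{k\delta})+\epsilon|\beta_{j,t}'|(\mathbb R^m).$$
This bound does not depend on $u$, and its integral over $t\in(0,R)$ is at most $7M\delta$. Since $\delta$ is arbitrary, the positive part of the left side of (14) tends to zero in measure on $(0,R)$. A further subsequence satisfies (10) almost everywhere. □

### 4.3. *Limit measures*

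**Lemma 4.4:** *There is a constant $C_0$, depending only on $m$, such that every $K$-sequence satisfies $\limsup_j\sup_x\sigma_j(B(x,1))\le C_0$.*

**Proof:** Let $M_j:=\sup_x\sigma_j(B(x,1))$. We may assume that $M_j\ge1$, and that $M_j$ tends to its upper limit. Translate so that $\sigma_j(B_1)\ge M_j/2$, and prepare the sequence. For large $j$, we then have $\sigma_j(B_2)\ge M_j/2$ and $\sigma_j(B_3)\le CM_j$.

By (6) and Fatou's lemma, some admissible $t\in(2,3)$ satisfies $N_{j,t}(\partial B_t)\le C'M_j$ along a subsequence, with $C'$ depending only on $m$. Let $p$ map $\partial B_t$ to the nearest point of a $1/(4C')$-net of bounded size. Joining the net to the origin costs at most $C$. Thus (7) and (10) give $M_j/2\le M_j/4+C+o(1)$. □

Every $K$-sequence therefore has a *convergent* subsequence, along which $\alpha_j$, $\omega_j$ and $\sigma_j$ converge weakly to Radon measures $\alpha_\infty$, $\omega_\infty$ and $\sigma_\infty$. Preparation does not change these limits.

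**Lemma 4.5:** *For a convergent $K$-sequence and every $x$, the ratio $\sigma_\infty(B(x,t))/(2t)$ is non-decreasing in $t$. Its limit $\Theta(x)$ as $t\searrow0$ is positive at every $x\in\operatorname{supp}\alpha_\infty$.*

**Proof:** Take $x=0$ and prepare the sequence. With $p\equiv0$, inequalities (7) and (10) give $\sigma_\infty(B_t)\le t\liminf_jN_{j,t}(\partial B_t)$ for almost every $t$. By (6) and Fatou's lemma,
$$\int_a^b\frac{\sigma_\infty(B_t)}t\,dt\le\sigma_\infty(\bar B_b\setminus B_a),\qquad 0<a<b.$$
Hence the left-continuous function $\sigma_\infty(B_t)/t$ has non-negative distributional derivative. This proves the first claim.

Suppose that $\Theta(0)=0$. Then $\sigma_\infty(\bar Q_{2r})<r/(2\sqrt m)$ for some $r$. By (6) and Fatou's lemma, there is an admissible $t\in(r,2r)$ such that $N_{j,t}(\partial Q_t)<1/(2\sqrt m)$ along a subsequence. Write $P:=Q_t$ and $\beta_j:=\beta_{j,t}$. The network misses $\partial P$, and $|\beta_j|(\mathbb R^m)<1/(2\sqrt m)$.

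We now collapse the network inside $P$. Let $S^i$ be the projection of $\Sigma_j\cap P$ to the $i$th axis, and define
$$\Psi(x)^i:=\int_0^{x^i}1_{\mathbb R\setminus S^i}(s)\,ds.$$
This map is $1$-Lipschitz, sends $P$ into $P$, and moves each coordinate by at most $\min\{\alpha_j(P),2t\}$. The rectifiable set $\Psi(\Sigma_j\cap P)$ has null projections to all the axes, so it has zero length. For $u\in\mathcal U$, inequality (4) therefore gives
$$\langle\rho_j\llcorner P+\beta_j,\ u_\epsilon\circ\Psi\rangle\le\omega_j(P).$$

For fixed $\epsilon$, the part involving $\rho_j$ tends to zero uniformly in $u$. Indeed, apply (12) to $u_\epsilon$ times a fixed cut-off equal to one on $P$, and substitute $z=\Psi(z')$. For almost every $z$ we have $\Psi^{-1}(O_z)=O_{z'}$. The Jacobian is at most one and $z'$ stays in a bounded set, so (9) applies.

Since $|u-u_\epsilon\circ\Psi|\le\epsilon+\sqrt m\,\alpha_j(P)$, we obtain
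$$W(\beta_j^0)\le\omega_j(P)+\tfrac12\alpha_j(P)+\epsilon+o(1).$$
By (10), the left side is at least $\omega_j(P)+\alpha_j(P)-o(1)$. As $\epsilon$ is arbitrary, $\alpha_j(P)\to0$. Thus $0\notin\operatorname{supp}\alpha_\infty$. □

### 4.4. *Flat sequences*

A convergent $K$-sequence is *flat* if $\sigma_\infty$ is a constant $\Theta>0$ times the length measure of the first coordinate axis. We write $\theta_j$ for the flux of $T_j$ on $\Sigma_j$.

**Lemma 4.6:** *For a flat sequence, $\Theta\le1$. If $\Theta<1$, then $\alpha_\infty(B_1)=0$. Moreover, there are a prepared subsequence and an admissible $t\in(3,4)$ such that one of the following holds with $P:=Q_t$.*

(i) *The length of $\{x\in\Sigma_j\cap P\mid|\theta_j(x)|>4\}$ tends to zero.*

(ii) *$\omega_j(P)\to0$, and the image of $\alpha_j\llcorner P$ under $x\mapsto x^1$ converges in total variation to Lebesgue measure on $(-t,t)$.*

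**Proof:** Prepare the sequence. Let $e$ be the first unit vector, and let $D(x)$ be the distance from $x$ to $\mathbb Re$. We have $\int_{Q_4}D\,d\sigma_j\to0$. By (6), we can choose an admissible $t\in(3,4)$ and a subsequence with $\int D\,dN_{j,t}\to0$. Put $\beta_j:=\beta_{j,t}$ and $F_j:=\beta_j(\{x^1>0\})$. We may assume that $|F_j|\to F\in[0,\infty]$. Set $H:=\min\{F,1\}$.

Define $p(x):=te$ for $x^1>0$, and $p(x):=-te$ otherwise. On $\partial P$ we have $\|x-p(x)\|\le\sqrt2D(x)$. Also $\beta_j(\mathbb R^m)=-\rho_j(P)\to0$. Hence (7), (10) and Lemma 3.1 give

$$\sigma_j(P)\le2tH+o(1). \tag{15}$$

Now slice $T_j\llcorner P$ by the hyperplanes $\{x^1=s\}$ for $|s|<t$. Let $F_j(s)$ be the total signed mass of the slice, and let $d_j(s)$ be its variation off $\Sigma_j$. Let $k_j(s)$ be the number of points of $\Sigma_j\cap P$ on the hyperplane. For almost every $s$,
$$F_j(s)=\rho_j(P\cap\{x^1>s\})+\beta_j(\{x^1>s\}).$$
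On the lateral faces of $P$ we have $D\ge t$. For large $j$ the network therefore misses these faces, and their $|\beta_j|$-measure tends to zero. By (11), $F_j(\cdot)-F_j\to0$ in $L^1(-t,t)$.

Clearly $k_j(s)+d_j(s)\ge h(F_j(s))$, and the right side tends to $H$ in $L^1$. By (F2) and (F3),
$$\alpha_j(P)=\int k_j\,ds+\varepsilon_j,\qquad\omega_j(P)=\int d_j\,ds+\varepsilon_j',$$
where $\varepsilon_j=\int_{\Sigma_j\cap P}(1-|\tau^1|)\,d\mathcal H^1\ge0$ and $\varepsilon_j'\ge0$. Comparison with (15) forces $\varepsilon_j,\varepsilon_j'\to0$ and
$$\Delta_j:=|k_j+d_j-H|+|F_j(\cdot)-F_j|\to0\quad\text{in }L^1(-t,t).$$
In particular $\sigma_j(P)\to2tH$, so $\Theta=H\le1$. If $H<1$, then $k_j\le\Delta_j/(1-H)$, and so $\alpha_j(P)\to0$.

Suppose that $F\le2$, and take $j$ so large that $|F_j|\le3$. If $k_j(s)\ge2$, then $k_j(s)\le2\Delta_j(s)$. If $k_j(s)=1$ and the flux at the crossing exceeds $4$ in absolute value, then
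$$4<|F_j(s)|+d_j(s)\le3+\Delta_j(s).$$
Thus the set in (i) has at most $2\Delta_j(s)$ points on almost every slice. Its length is at most $2\int\Delta_j\,ds+\varepsilon_j$, which proves (i).

Suppose instead that $F>2$, so that $H=1$, and take $j$ with $|F_j|\ge2$. If $k_j(s)=0$, then $d_j(s)\ge|F_j(s)|$, which forces $\Delta_j(s)\ge1$. Hence $|k_j-1|\le\Delta_j$ almost everywhere. It follows that $k_j\to1$ and $d_j\to0$ in $L^1$, which proves (ii). □

Consider again an arbitrary convergent $K$-sequence. Call $x\in\operatorname{supp}\alpha_\infty$ a *flat point* if the tangent measure in (F4) exists at $x$, and $x$ is a Lebesgue point of $d\alpha_\infty/d\sigma_\infty$. By Lemma 4.5, $\sigma_\infty$-almost every point of $\operatorname{supp}\alpha_\infty$ is flat.

At such a point we can *zoom in*. Take $t_i\searrow0$, magnify the term $j_i$ about $x$ by $1/t_i$, and move the tangent line to the first axis, with $x$ at the origin. If each $j_i$ is large enough, the result is a flat sequence with constant $\Theta(x)$. Its network limit is $(d\alpha_\infty/d\sigma_\infty)(x)$ times its cost limit.

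**Lemma 4.7:**

(i) *For a convergent $K$-sequence, $\sigma_\infty(B(x,t))\ge2t$ whenever $x\in\operatorname{supp}\alpha_\infty$ and $t>0$.*

(ii) *There is $\eta=\eta(m,K)\in(0,1)$ with the following property. For a $\kappa$-extremal triple with $\kappa\ge1/\eta$, a $K$-regular scale $r$, and any $x$, the inequalities*
$$\omega(B(x,2r))\le\eta r\quad\text{and}\quad\alpha(B(x,r/10))\ge r/10$$
*imply $\alpha(B(x,r))\ge3r/2$.*

**Proof:** (i) With respect to $\alpha_\infty$, almost every point is flat and has $d\alpha_\infty/d\sigma_\infty>0$. Zooming in and applying Lemma 4.6 gives $\Theta(x)=1$ at such points. Monotonicity proves the bound there. It extends to the whole support, in which these points are dense.

(ii) Otherwise, rescaled counterexamples give a convergent $K$-sequence with
$$\omega_\infty(B_2)=0,\qquad\alpha_\infty(\bar B_{1/10})>0,\qquad\alpha_\infty(B_1)\le3/2.$$
Take $x\in\bar B_{1/10}\cap\operatorname{supp}\alpha_\infty$. By (i), $\alpha_\infty(B_1)\ge\sigma_\infty(B(x,9/10))\ge9/5$, a contradiction. □

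**Lemma 4.8:** *Every flat sequence satisfies $\liminf_jW(\rho_j;B_{1/4})\le8$.*

**Proof:** Pass to the subsequence in Lemma 4.6. The preparing motions tend to the identity, so it suffices to bound $W(\rho_j;B_{1/2})$ for the prepared terms. Let $u_j$ attain this supremum.

In case (i) of Lemma 4.6, apply Lemma 3.5 with $Z$ the set named there. Off $Z$ we have $|T_j|\le4\sigma_j$ in $P$. Hence
$$\langle\rho_j,u_j\rangle\le8\sigma_j(B_{1/2})+o(1)\le8+o(1).$$

In case (ii), we first show that most of the network lies on a Lipschitz graph. Let $p(x):=x^1$, and define the measure
$$\zeta_j:=p_\#(\omega_j\llcorner P)+\bigl(p_\#(\alpha_j\llcorner P)-ds\bigr)_+.$$
Its mass tends to zero. With $\eta$ from Lemma 4.7, let $G_j$ consist of those $x\in\Sigma_j\cap B_1$ at which $\Sigma_j$ has density one and
$$\zeta_j([x^1-r,x^1+r])\le\eta r/6\quad\text{for all }r>0.$$
By the weak-type maximal inequality, this condition fails on a set of first coordinates of measure at most $C\zeta_j(\mathbb R)/\eta$. The length of $Z_j:=(\Sigma_j\cap B_1)\setminus G_j$ is at most this measure plus $\zeta_j(\mathbb R)$, so it tends to zero.

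Let $j$ be large and $x\in G_j$. For $r\le1$ we have $B(x,2r)\subset P$ and $\omega_j(B(x,2r))\le\eta r$. The bound $\alpha_j(B(x,r))\ge3r/2$ holds for small $r$, since the density is one. Repeated use of Lemma 4.7(ii) extends it to all $r\le1$.

Take distinct $x,\tilde x\in G_j$, and put $r:=\|x-\tilde x\|/2$. The balls of radius $r$ about these points are disjoint. They project into an interval of length $|x^1-\tilde x^1|+2r$ contained in $[x^1-3r,x^1+3r]$. Therefore
$$3r\le|x^1-\tilde x^1|+2r+r/2,$$
that is, $\|x-\tilde x\|\le4|x^1-\tilde x^1|$.

There is consequently a $4$-Lipschitz function $g_j:\mathbb R\to[-1,1]$ with $u_j(x)=g_j(x^1)$ on $G_j$. Fix $\psi\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$, and put $v_j(x):=\psi(x)g_j(x^1)$. The mixed derivatives of the $v_j$ are uniformly bounded, so $\langle\rho_j,v_j\rangle\to0$ by (9) and (12). The difference $u_j-v_j$ is $C$-Lipschitz, and vanishes on $G_j$ and outside $B_1$. Lemma 3.5 now gives
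$$|\langle\rho_j,u_j-v_j\rangle|\le C\omega_j(B_1)+CK\mathcal H^1(Z_j)\to0.\qquad\square$$

### 4.5. *Improvement of the constant*

**Lemma 4.9:** *There is a constant $C_*$, depending on $m$ but not on $K$, such that every $K$-sequence satisfies $\limsup_jW(\rho_j;B_2)\le C_*$.*

**Proof:** Pass to a convergent subsequence along which the upper limit is attained. Let $S:=\bar B_3\cap\operatorname{supp}\alpha_\infty$. Each flat point $x\in S$ has a radius $r_x\le1$ such that
$$\limsup_jW(\rho_j;B(x,r_x))\le36r_x.$$
Otherwise we could zoom in at $x$, choosing the indices so that $W(\rho_{j_i};B(x,t_i/4))>9t_i$, in contradiction to Lemma 4.8.

The other points of $S$ lie in an open set of $\sigma_\infty$-measure at most $1/K$. For each of them, choose $r_x\le1$ so that $B(x,r_x)$ lies in this set. For these balls we use the bound $W(\rho_j;B(x,r_x))\le Kr_x$.

By compactness and the Vitali lemma, finitely many balls $B^{(i)}=B(x_i,r_{x_i})$ cover $S$, with the balls $B(x_i,r_{x_i}/3)$ disjoint. By Lemma 4.7(i), the radii at flat centres sum to at most $\frac32\sigma_\infty(B_4)$. The remaining radii sum to at most $3/(2K)$. Hence

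$$\limsup_j\sum_iW(\rho_j;B^{(i)})\le54\,\sigma_\infty(B_4)+\tfrac32. \tag{16}$$

Let $u_j$ attain $W(\rho_j;B_2)$. By Lemma 4.2(ii), there are $\epsilon_j\searrow0$ with $\langle\rho_j,(u_j)_{\epsilon_j}\rangle\to0$. The functions $v_j:=u_j-(u_j)_{\epsilon_j}$ are $2$-Lipschitz, tend uniformly to zero, and are supported in $B_3$ for large $j$.

Choose non-negative $\psi_i\in C_c^\infty(B^{(i)})$ whose sum is at most one and equals one near $S$. Put $\psi_0:=1-\sum_i\psi_i$. Each $\psi_iv_j$, including the case $i=0$, has Lipschitz constant at most $2+o(1)$. The terms $\langle\rho_j,\psi_iv_j\rangle$ with $i\ge1$ are thus controlled by (16).

For the remaining term, apply Lemma 3.5 with $Z=\Sigma_j\cap\bar B_3\cap\operatorname{supp}\psi_0$, whose length tends to zero. This gives $\limsup_j\langle\rho_j,\psi_0v_j\rangle\le4\sigma_\infty(B_4)$. Finally, $\sigma_\infty(B_4)\le C$ by Lemma 4.4. □

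## 5. The global bounds

**Lemma 5.1:** *There is $\kappa$, depending only on $m$, such that $J_\kappa(\rho)\ge0$ for every finite linear combination $\rho$ of the $\mu_I$.*

**Proof:** Set $K:=C_*+1$. By Lemma 4.9, we can choose $\kappa\ge18K$ so that $W(\rho;B_2)\le K$ for every $\kappa$-extremal triple for which the scale $1$ is $K$-regular. By invariance under similarities, regularity of a scale $r$ then implies $W(\rho;B(x,2r))\le Kr$ for all $x$. In particular, the scale $2r$ is again $K$-regular.

An extremal $\rho$ has bounded density, so $W(\rho;B(x,t))=O(t^{m+1})$ uniformly in $x$. Small scales are therefore $K$-regular, and by induction all scales are. Lemma 3.5 with $Z=\Sigma$ now gives $W(\rho)\le18K\Phi(\rho)$. Thus the minimum of $J_\kappa$ on each finite span is non-negative. □

**Theorem 5.2:** *Every charge satisfies $W(\rho)\le C\bigl(\Phi(\rho)+E(\rho)\bigr)$.*

**Proof:** Suppose first that $\int x\,d\rho=0$. On large scales, boundedly many coefficients are non-zero, and they are $O(\ell_I^{-2})$. On every scale, $\sum|c_I|\le C|\rho|(\mathbb R^m)$. Hence $\sum_I\ell_I|c_I|<\infty$, and the finite partial sums of the wavelet series converge to $\rho$ in the norm $W$. Lemmas 3.1 and 5.1, together with (5), give the claim.

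For general $\rho$, let $\rho'$ be $\rho$ minus a distant translate of $\rho$. Its first moments vanish, and
$$\Phi(\rho')\le2\Phi(\rho),\qquad E(\rho')\le4E(\rho).$$
A compactly supported optimal test function for $\rho$ shows that $W(\rho')\ge W(\rho)$. Apply the first case to $\rho'$. □

**Theorem 5.3:** *There is a constant $C_m$, depending only on $m$, with the following property. Let $\Sigma\subset\mathbb R^m$ be a finite union of closed segments. Let $\rho$ be a finitely supported signed measure on $\Sigma$ with zero mass on each connected component of $\Sigma$. Then*
$$W(\rho)^2\le C_m\,\mathcal H^1(\Sigma)\,E(\rho).$$

**Proof:** For every $t>0$, the charge $t\rho$ is the boundary of a flow on $\Sigma$. Hence $\Phi(t\rho)\le\mathcal H^1(\Sigma)$. Theorem 5.2 gives $W(\rho)\le C\bigl(\mathcal H^1(\Sigma)/t+tE(\rho)\bigr)$. Take the infimum over $t$. □

**Theorem 5.4:** *For all $n$ and all $\bar a,\bar y\in\mathbb R^{nm}$, with repeated points allowed, the function (1) satisfies*
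$$\min_\pi\sum_{i=1}^n\|y_i-a_{\pi(i)}\|\le C_m\bigl(f_\nu(\bar y)-\min f_\nu\bigr).$$

**Proof:** Let $\rho:=\sum_i\delta_{y_i}-\sum_k\delta_{a_k}$. Expanding the energy gives $E(\rho)=f_\nu(\bar y)-\nu(\bar a)$. This is non-negative by (3) and vanishes at $\bar y=\bar a$, so $\min f_\nu=\nu(\bar a)$.

By Kantorovich duality and Birkhoff's theorem, $W(\rho)$ is the cost of an optimal matching. Let $\Sigma$ be the union of the segments of such a matching. Then $\mathcal H^1(\Sigma)\le W(\rho)$, and $\rho$ has zero mass on each component. Theorem 5.3 gives $W(\rho)^2\le C_mW(\rho)E(\rho)$. □

## 6. Applications and limitations

### 6.1. *Exact penalisation*

An error bound yields an exact penalty by a standard argument; compare [15]. Here the resulting threshold does not depend on the data. Write $\bar a_\pi:=(a_{\pi(1)},\dots,a_{\pi(n)})$.

**Corollary 6.1:** *Suppose that $g:\mathbb R^{nm}\to\mathbb R$ satisfies $|g(\bar y)-g(\bar y')|\le\Lambda\sum_i\|y_i-y_i'\|$, and let $0<\lambda\le1/(2C_m\Lambda)$. Then the minimisers of $f_\nu+\lambda g$ are exactly those $\bar a_\pi$ that attain $g^*:=\min_\pi g(\bar a_\pi)$. If $\bar y$ is within $\epsilon$ of the minimum value, and $\pi$ is an optimal matching of $\bar y$ to $\bar a$, then*
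$$g(\bar a_\pi)\le g^*+\epsilon/\lambda\quad\text{and}\quad\sum_i\|y_i-a_{\pi(i)}\|\le2C_m\epsilon.$$

**Proof:** For any $\bar y$ and an optimal matching $\pi$, Theorem 5.4 gives
$$f_\nu(\bar y)+\lambda g(\bar y)-\bigl(\nu(\bar a)+\lambda g^*\bigr)\ge\frac1{2C_m}\sum_i\|y_i-a_{\pi(i)}\|+\lambda\bigl(g(\bar a_\pi)-g^*\bigr).$$
Both terms on the right are non-negative, and the left side vanishes at an optimal permutation. □

The closed path length $g(\bar y)=\sum_i\|y_i-y_{i+1}\|$ has $\Lambda=2$. The MO-TSP problem of [23, Section 7] is therefore exact for every instance in $\mathbb R^m$ whenever $0<\lambda_{\mathrm{TSP}}\le1/(4C_m)$. One assignment problem converts an $\epsilon$-minimiser into a tour within $\epsilon/\lambda_{\mathrm{TSP}}$ of the shortest.

### 6.2. *Half-space discrepancy*

Let $X\subset\mathbb R^m$ have $2n$ points. A colouring $\chi:X\to\{-1,1\}$ is *balanced* if its values sum to zero. Put $E(\chi):=E(\sum_x\chi(x)\delta_x)$. By (3), this is the squared $L^2$ discrepancy of $\chi$ for half-spaces, up to normalisation.

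**Corollary 6.2:** *Let $M(X)$ be the length of a shortest perfect matching of $X$. Then*
$$M(X)/C_m\le\min_{\chi\text{ balanced}}E(\chi)\le M(X).$$

**Proof:** The lower bound is Theorem 5.4 applied to the two colour classes. For the upper bound we use the usual pairing argument. Take the pairs of a shortest matching in turn, and give the two points of each pair opposite colours. A single pair has energy equal to its length. One of its two colourings makes the cross term with the earlier pairs non-positive. □

Thus, in fixed dimension, this greedy colouring is within a constant factor of the optimum for every set $X$ of even size.

### 6.3. *Limitations*

**Example 6.3** The constant must depend on the dimension. Let $\bar y$ and $\bar a$ list the even and the odd vertices of $\{0,1\}^m$. The matching cost is $2^{m-1}$. From $\sqrt k=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-kt})t^{-3/2}\,dt$, we obtain
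$$\frac{E(\rho)}{W(\rho)}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t})^m\,t^{-3/2}\,dt,$$
which tends to zero as $m\to\infty$.

**Example 6.4** The result does not extend to all norms. For the $\ell_1$ norm, let $\bar y$ and $\bar a$ be the two pairs of opposite corners of the unit square. Then $f_\nu(\bar y)=f_\nu(\bar a)=\min f_\nu$, although the matching cost is two.

Our proof gives no numerical value for $C_m$, and its rate of growth is left open. The error bound concerns the case of $n$ prototypes and unit weight, and it measures the gap to the global minimum. It does not show that the semi-critical points computed by the methods of [23] have a small gap.

## References

[1] G. Alberti, M. Csörnyei and D. Preiss, *Structure of null sets in the plane and applications*, in: *European Congress of Mathematics*, European Mathematical Society, 2005, 3–22.

[2] R. Alexander, *Geometric methods in the study of irregularities of distribution*, Combinatorica **10** (1990), 115–136.

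[3] W. K. Allard, *On the first variation of a varifold*, Annals of Mathematics **95** (1972), 417–491.

[4] L. Ambrosio and B. Kirchheim, *Currents in metric spaces*, Acta Mathematica **185** (2000), 1–80.

[5] K. Ball, *Eigenvalues of Euclidean distance matrices*, Journal of Approximation Theory **68** (1992), 74–82.

[6] J. Bourgain, H. Brezis and P. Mironescu, *$H^{1/2}$ maps with values into the circle: minimal connections, lifting, and the Ginzburg–Landau equation*, Publications Mathématiques de l'IHÉS **99** (2004), 1–115.

[7] J. V. Burke and M. C. Ferris, *Weak sharp minima in mathematical programming*, SIAM Journal on Control and Optimization **31** (1993), 1340–1359.

[8] M. Carrière, M. Cuturi and S. Oudot, *Sliced Wasserstein kernel for persistence diagrams*, in: *International Conference on Machine Learning*, 2017.

[9] M. Charikar, *Similarity estimation techniques from rounding algorithms*, in: *ACM Symposium on Theory of Computing*, 2002, 380–388.

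[10] A. Brancolini and B. Wirth, *General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary*, Calculus of Variations and Partial Differential Equations **57** (2018); arXiv:1705.00162.

[11] F. Colasanto, M. Focardi, M. Fornasier and F. Mattesini, *Sharp rates of MMD empirical estimation with power kernels*, arXiv:2605.18497 (2026).

[12] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[13] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[14] J. Hertrich, C. Wald, F. Altekrüger and P. Hagemann, *Generative sliced MMD flows with Riesz kernels*, in: *International Conference on Learning Representations*, 2024; arXiv:2305.11463.

[15] H. A. Le Thi, T. Pham Dinh and H. V. Ngai, *Exact penalty and error bounds in DC programming*, Journal of Global Optimization **52** (2012), 509–535.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

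[17] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[18] D. Morgenstern, *Proof of a conjecture by Walter Deuber concerning the distances between points of two types in $\mathbb R^d$*, Discrete Mathematics **226** (2001), 347–349.

[19] D. Preiss, *Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities*, Annals of Mathematics **125** (1987), 537–643.

[20] E. Sandier, *Lower bounds for the energy of unit vector fields and applications*, Journal of Functional Analysis **152** (1998), 379–403.

[21] F. Santambrogio, *Optimal Transport for Applied Mathematicians*, Birkhäuser, 2015.

[22] G. J. Székely and M. L. Rizzo, *Energy statistics: a class of statistics based on distances*, Journal of Statistical Planning and Inference **143** (2013), 1249–1272.

[23] T. Valkonen, *Extension of primal-dual interior point methods to diff-convex problems on symmetric cones*, Optimization **62** (2013), 345–377.

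[24] T. Valkonen and T. Kärkkäinen, *Continuous reformulations and heuristics for the Euclidean travelling salesperson problem*, ESAIM: Control, Optimisation and Calculus of Variations **15** (2009), 895–913.

[25] ———, *Clustering and the perturbed spatial median*, Mathematical and Computer Modelling **52** (2010), 87–106.

[26] R. Young, *Quantitative nonorientability of embedded cycles*, Duke Mathematical Journal **167** (2018), 41–108.
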